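# Regression Descent Minimizes Degrees of Freedom: Implicit Regularization at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression Descent (RD) trains a network by solving a ridge regression on the Jacobian at each step. We determine which solution it selects when labels are noisy. For large batches, RD moves along the manifold of exact fits by gradient flow on an explicit potential. This potential is within a factor $2\log 2$ of the effective degrees of freedom of RD's own ridge regression. We then show that this bias can attain the optimal sample size. In overparameterized sparse regression and matrix sensing, RD with decreasing damping recovers the target from any invertible interpolating initialization. If the target has $q$ free parameters and its nonzero eigenvalues are spread over enough scales, $(1+\delta)q$ observations suffice, and $q$ are necessary. At this sample size, in the sparse model, both sharpness minimization and every permutation-invariant convex penalty fail. These include the known biases of label-noise SGD and gradient flow. For two-layer tanh networks of arbitrary width, minimizers of the potential identify the target from about $2q$ observations.

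## 1 INTRODUCTION

An overparameterized network can fit its data in many ways, and the optimizer decides which fit is returned. For first-order methods this choice is well understood in the standard test models. Gradient flow on diagonal networks minimizes a convex potential, and SGD with label noise minimizes the trace of the Hessian. The resulting estimators resemble $\ell_1$ or nuclear norm minimization and inherit their sample requirements.

Singh et al. (2026) proposed Regression Descent, a damped Gauss–Newton method, as a way to study training with the tools of regression. They observe that parameters are identified only up to a manifold whose codimension is the rank of the Jacobian. They leave open how RD affects generalization. Our answer rests on three observations:

1. Noise moves RD along this manifold, and the motion can be read from the normal equations of each step.
2. The motion decreases a smoothed rank of the Jacobian, and the damping sets the smoothing scale.
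3. Lowering the damping slowly resolves the target one scale at a time. A resolved component then costs only its number of parameters.

The paper makes the following contributions:

1. We derive the limiting dynamics of mini-batch RD for any smooth model, including at unit step size (Theorem 1).
2. We prove global recovery of sparse vectors and low-rank matrices, with a sample size whose leading constant approaches one (Theorem 2).
3. We show that sharpness and symmetric convex penalties cannot match this sample size (Theorem 3).
4. We show that the potential identifies nonlinear two-layer networks at a sample size independent of the trained width (Theorem 4).

## 2 RELATED WORK

Label noise drives SGD toward small Hessian trace, or *sharpness* (Blanc et al., 2020). Damian et al. (2021) obtain a log-determinant correction at finite step size. Li et al. (2022) derive a limiting flow using Katzenberger (1991), and prove recovery of $q$-sparse vectors from $O(q\log d)$ samples. This flow has since been studied for matrix sensing (arXiv:2612.13581). Adam reduces a different measure of sharpness (Li et al., 2025; Zhang et al., 2026). Theorem 1 uses the same separation of time scales. Its potential differs in assigning a bounded cost to each direction, however sharp that direction is.

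In the linearized regime, Gauss–Newton and gradient descent select the same interpolant (Zhang et al., 2019). Outside it, experiments show both good and poor generalization (Arbel et al., 2023; Buffelli et al., 2024). Kharel et al. (2026) bound generalization error through the compressibility of the trained Jacobian features. We show that RD itself compresses them.

Explicit log-determinant penalties and gradually sharpened surrogates for rank are classical (Fazel et al., 2003; Mohimani et al., 2010; Kümmerle and Sigl, 2018). Widely spread coefficients are known to help nonconvex and greedy recovery (Wipf et al., 2011; Fletcher et al., 2012). Message passing with a known prior can reach the parameter count for certain matrix ensembles (Maillard et al., 2024). All of these are purpose-built estimators. To our knowledge, no previous guarantee for the implicit bias of an optimizer reaches the parameter count in the sparse or low-rank regime.

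## 3 REGRESSION DESCENT WITH NOISY LABELS

### 3.1 Preliminary

**Definition 1 (Noisy Regression Problem).** Inputs $x$ have distribution $\mu$, and labels are $y=f^*(x)+\sigma\xi$ with $\sigma>0$. The noise $\xi$ is sub-Gaussian and independent of $x$, with mean zero and variance one. The model is $g(x,\theta)$, with $\theta\in\mathbb R^p$.

Each step draws $m$ independent observations, with Jacobian $D_k\in\mathbb R^{m\times p}$ and residual vector $R_k$, and sets

$$\theta_{k+1}=\theta_k+\eta D_k^\top(D_kD_k^\top+mcI)^{-1}R_k. \tag{1}$$

Here $c>0$ is the damping and $\eta\in(0,1]$. The choice $\eta=1$ is the mini-batch algorithm of Singh et al. (2026).

When $\mu$ is a population, this is online regression. When $\mu$ is uniform on $n$ training inputs, it is training with injected label noise, and only $n$ values of $f^*$ are ever used. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

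**Definition 2 (Degrees of Freedom).** Let $G(\theta)=\mathbb E_\mu[\nabla g\nabla g^\top]$ and $H=G(G+cI)^{-1}$. Define

$$\mathrm{df}_c(\theta)=\operatorname{tr}H,\qquad \Psi_c(\theta)=-\frac2\eta\log\det\Big(I-\frac\eta2H\Big).$$

The first quantity is the usual effective degrees of freedom of ridge regression on the features $\nabla g$. We have

$$\mathrm{df}_c\le\Psi_c\le(2\log2)\,\mathrm{df}_c,\qquad \lim_{\eta\to0}\Psi_c=\mathrm{df}_c .$$

Equivalently, $\Psi_c=\operatorname{tr}\psi(G)$, where $\psi(0)=0$ and

$$\psi'(\lambda)=\frac{2c}{(\lambda+c)((2-\eta)\lambda+2c)}\in\Big[\frac{c}{(\lambda+c)^2},\frac{2c}{(\lambda+c)^2}\Big]. \tag{2}$$

In particular, $\psi$ is concave.

### 3.2 The Limiting Dynamics

**Assumption 1 (Manifold of Exact Fits).**

1. The model is smooth in $\theta$. Each derivative is locally bounded in $\theta$, uniformly over the support of $\mu$.
2. $\mathcal M$ is a smooth embedded submanifold of $\mathbb R^p$. At every $\theta\in\mathcal M$, we have $g(\cdot,\theta)=f^*$ almost surely under $\mu$, and the tangent space is $\ker G(\theta)$.

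For a training set of size $n$, the second condition holds on the set of interpolants whose Jacobian has rank $n$.

**Theorem 1 (RD Descends Its Degrees of Freedom).** Under Assumption 1, let $\bar\theta:[0,T]\to\mathcal M$ solve

$$\frac{d\bar\theta}{dt}=-\frac{\eta^2\sigma^2}{4c}\operatorname{grad}_{\mathcal M}\Psi_c(\bar\theta). \tag{3}$$

Suppose $\theta_0$ is independent of the batches and converges in probability to $\bar\theta(0)$ as $m\to\infty$. Then the iterates (1) satisfy

$$\max_{k\le Tm}\|\theta_k-\bar\theta(k/m)\|\longrightarrow0\quad\text{in probability.}$$

All proofs appear in the Appendix.

## 4 DECREASING THE REGULARIZATION PARAMETER

As $c\to\infty$, the function $c\Psi_c$ tends to $\operatorname{tr}G$, which is the sharpness on $\mathcal M$. As $c\to0$, the function $\Psi_c$ tends to a multiple of $\operatorname{rank}G$. Decreasing the damping therefore moves from the bias of SGD to a count of the parameters in use.

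> **Algorithm 1: RD with Decreasing Damping**
> **Input:** $\theta_0$, damping $c_0$, batch size $m$, stage lengths $T_0,\dots,T_I$
> **for** $i=0,\dots,I$ **do**
> &emsp;take $\lfloor T_im\rfloor$ steps of (1) with $c=c_i:=2^{-i}c_0$
> **return** the last iterate

No penalty is added to the loss, and the algorithm is not told the sparsity or rank of the target.

## 5 RECOVERY ANALYSIS

### 5.1 Sparse Regression and Matrix Sensing

Consider the model

$$g(X,U)=\langle X,W\rangle,\qquad W=\tfrac14UU^\top,$$

with inputs in a space $\mathbb V$ of $d\times d$ matrices. The target is $f^*(X)=\langle X,W^*\rangle$, where $W^*\in\mathbb V$ is positive semidefinite of rank $r$, with $1\le r\le d/4$. We treat two cases together.

| Model | $\mathbb V$ | $U$ | Free parameters $q$ | $\ell$ |
|---|---|---|---|---|
| Sparse regression | diagonal | diagonal | $r$ | $\log d$ |
| Matrix sensing | symmetric | any $d\times d$ matrix | $rd-r(r-1)/2$ | $d$ |

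The training inputs $X_1,\dots,X_n$ are independent standard Gaussian vectors in $\mathbb V$, and $\mu$ is uniform on them. The excess test error is $\|W-W^*\|^2$.

Let $s\le r$ be the largest number of eigenvalues of $W^*$ in any interval $(t,2t]$ with $t>0$.

**Theorem 2 (Recovery at the Parameter Count).** For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. If

$$n\ge(1+\delta)\,q+C_\delta\,s\,\ell, \tag{4}$$

then the statement below holds with probability at least $1-2e^{-\delta^2n/512}$ over the training inputs.

Start Algorithm 1 at any invertible interpolant $U_0$, with $c_0\ge\operatorname{tr}W_0$. If $T_0,\dots,T_I$ are chosen successively large enough, the output satisfies

$$\|\widehat W-W^*\|\le C_\delta\sqrt s\;2^{-I}c_0$$

with probability tending to one as $m\to\infty$.

In the sparse model, all stages may have the same length $T\ge4c_0\mathrm{KL}(w^*,w_0)/(\eta\sigma)^2$. Here $w$ is the diagonal of $W$, and $\mathrm{KL}(w^*,w)=\sum_j\big(w_j^*\log(w_j^*/w_j)-w_j^*+w_j\big)$.

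At least $q$ observations are necessary. If $n<q$, the rank-$r$ interpolants near $W^*$ almost surely form a manifold of positive dimension. Thus (4) has the optimal leading constant when $s\ell=o(q)$.

For every target, (4) is at most of order $r\log d$ or $rd$, with no dependence on the condition number. In matrix sensing with $s\ll r\ll d$, it gives about $rd$ observations. Nuclear norm minimization needs about $3rd$ (Donoho et al., 2013).

The initialization can be arbitrarily poor. When $n\le\frac13\dim\mathbb V$, with high probability some positive definite matrix is orthogonal to all training inputs (Amelunxen et al., 2014). Adding any positive multiple of it to $W^*$ gives a permitted $W_0$.

### 5.2 Comparison with First-Order Biases

In the sparse model, let $S$ be the support of $w^*$. Say that an estimate $\hat w$ *detects* $j\in S$ if $\hat w_j>\max_{l\notin S}\hat w_l$.

**Theorem 3 (Sharpness and Convex Penalties Fail).** Suppose $q\le n$ and $n^2\le d\le e^{n/100}$. With probability tending to one as $n\to\infty$, the following holds. Let $\hat w$ be, among nonnegative interpolants, either

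1. a minimizer of the sharpness $\operatorname{tr}G$ or of the $\ell_1$ norm, or
2. the unique minimizer of any permutation-invariant convex function.

Then $\hat w$ detects fewer than $3600\,n/\log d$ coordinates of $S$.

The first case is the bias of small-step label-noise SGD. The second includes the interpolating limits of gradient flow on diagonal networks of every depth, from a constant initialization of any scale (Woodworth et al., 2020; Chou et al., 2023).

For example, take $d=q^3$ and $w_j^*=d^{-aj/q}$ for $j\le q$, with $a=2C_\delta/\delta$. These coefficients span only a polynomial range, and $s\log d\le\log d+q/a$. For large $q$ and $n=\lceil(1+2\delta)q\rceil$, RD recovers every coefficient. Each estimator in Theorem 3 detects only an $O(1/\log q)$ fraction of them.

## 6 TWO-LAYER NETWORKS

In nonlinear networks, even the flattest interpolants can fail to generalize (Wen et al., 2023). We now examine the RD potential for

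$$g(x,\theta)=a_0+\sum_j a_j\tanh(u_j^\top x+b_j),\qquad x\in\mathbb R^d .$$

**Theorem 4 (Identification at Any Width).** Let $f^*$ be real analytic on $\mathbb R^d$, and let $\mu$ be uniform on $n$ inputs drawn independently from a density. Almost surely, simultaneously for all widths, every interpolant with $g(\cdot,\theta)\ne f^*$ satisfies

$$\operatorname{rank}G(\theta)\ge n/2-d-1 .$$

Suppose also that $f^*$ is such a network with $q$ parameters, and that $n>2(q+d+1)$. Pad it with zero units to obtain a parameter $\theta^*$ of any larger width. Then every bounded family of interpolants $\theta_c$ of that width with $\Psi_c(\theta_c)\le\Psi_c(\theta^*)$ satisfies $g(\cdot,\theta_c)\to f^*$ locally uniformly as $c\to0$.

In particular, this applies to the minimizers of $\Psi_c$ among interpolants in any compact set containing $\theta^*$.

## 7 DISCUSSION AND FUTURE WORK

The regression view of RD also describes its implicit regularizer: under label noise, RD reduces the degrees of freedom of the regressions it solves. Convergence analyses usually treat small positive Jacobian singular values as an obstacle. In Theorem 2, RD drives $n-q$ of them toward zero, and this is how it recovers the target.

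The results have three limitations. Theorems 1 and 2 are large-batch limits and give no bound on the required $m$. The improvement over convex penalties requires a target spread over many scales. Theorem 4 describes minimizers of the potential and does not show that RD reaches them. A polynomial bound on $m$ and a dynamical version of Theorem 4 remain open.

## 8 APPENDIX

### Proof of Theorem 1

Work in a small fixed neighborhood of the curve $\bar\theta$, where the nearest-point projection $\Pi$ onto $\mathcal M$ is smooth. All constants are uniform on this neighborhood and independent of $m$.

Write $\theta_k=\pi_k+z_k$ with $\pi_k=\Pi(\theta_k)$. Within one step we drop the index. We evaluate $G,H,\nabla g,\nabla^2g$ at $\pi$, and write $g_k,\nabla g_k$ for values at $\theta_k$. Let $P$ project onto the tangent space at $\pi$. Then $Pz=0$, and $P\nabla g=0$ almost surely. Since $G$ has constant rank on $\mathcal M$, the matrix

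$$F=(I-\eta H)(I-P)$$

satisfies $\|F\|_{\rm op}\le1-2\gamma$ for some fixed $\gamma>0$.

**Batch fluctuations.** Let $\hat{\mathbb E}$ denote the batch average, and put

$$\zeta=\sigma\hat{\mathbb E}[\xi\nabla g],\qquad \zeta'=\sigma\hat{\mathbb E}[\xi(\nabla g_k-\nabla g)].$$

Given the past, both have mean zero, and

$$\mathbb E\zeta\zeta^\top=\sigma^2G/m,\qquad \mathbb E\|\zeta\|^4=O(m^{-2}),\qquad \mathbb E\|\zeta'\|^2=O(\|z\|^2/m).$$

Set $\rho=m^{-2/5}$. Call a batch *good* if $\|\zeta\|\le\rho$, $\|\zeta'\|\le\rho\|z\|$, and the batch averages of $\nabla g\nabla g^\top$ and $\nabla^2g\otimes\nabla g$ are within $\rho$ of their means. By sub-Gaussian concentration, a batch is bad with probability at most $Ce^{-m^{1/5}/C}$. A union bound makes the probability of any bad batch negligible. The expansions below concern good batches, with $\epsilon=\|z\|+\rho$.

**One step.** Write the step as $\eta v$. The normal equations of the ridge regression are

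$$cv=\hat{\mathbb E}\big[\nabla g_k\,(y-g_k-\nabla g_k^\top v)\big]. \tag{5}$$

Since $y-g_k=\sigma\xi-\nabla g^\top z+O(\|z\|^2)$, they give

$$v=-Hz+(G+cI)^{-1}\zeta+O(\epsilon^2). \tag{6}$$

For the tangential component we need one more order. We have

$$P\nabla g_k=P\nabla^2g\,z+O(\|z\|^2),$$

and (6) gives

$$f^*-g_k-\nabla g_k^\top v=-\nabla g^\top(G+cI)^{-1}(cz+\zeta)+O(\epsilon^2).$$

Define a linear map on $p\times p$ matrices by $\mathcal B(Y)=P\,\mathbb E[\nabla^2g\;Y(G+cI)^{-1}\nabla g]$. Multiplying (5) by $P$ yields

$$Pv=-\mathcal B(zz^\top)+c^{-1}\big(P\zeta'-\mathcal B(z\zeta^\top)\big)+O(\epsilon^3). \tag{7}$$

In particular, $Pv=O(\epsilon^2)$. The projection $\Pi$ is constant along the normal space at $\pi$, and its derivative is $P+O(\epsilon)$ nearby. With $\tilde\zeta=\eta(G+cI)^{-1}\zeta$, it follows that

$$\pi_{k+1}=\pi_k+\eta Pv+O(\epsilon^3),\qquad z_{k+1}=Fz_k+\tilde\zeta+O(\epsilon^2). \tag{8}$$

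If the neighborhood is small enough, (8) implies

$$\|z_k\|\le(1-\gamma)^k\|z_0\|+C\rho . \tag{9}$$

**Averaging.** Put $\Gamma_\pi(Y)=\sum_{j\ge0}\mathcal B(F^jYF^j)$. This map is Lipschitz in $\pi$ and satisfies $\Gamma(Y)-\Gamma(FYF)=\mathcal B(Y)$. Define

$$\tilde\pi_k=\pi_k-\eta\,\Gamma_{\pi_k}(z_kz_k^\top).$$

By (7) and (8), the terms quadratic in $z_k$ cancel in its increment:

$$\tilde\pi_{k+1}-\tilde\pi_k=-\eta\,\Gamma(\mathbb E\tilde\zeta\tilde\zeta^\top)+\chi_k+O(\epsilon_k^3).$$

Here $\chi_k$ is linear in $\zeta'$, $z\zeta^\top$ and $\zeta\zeta^\top-\mathbb E\zeta\zeta^\top$. It is defined for every batch, has conditional mean zero, and has conditional second moment $O(\|z_k\|^2/m+m^{-2})$.

Summing a geometric series and using (2),

$$\sum_{j\ge0}F^j\,\mathbb E[\tilde\zeta\tilde\zeta^\top]\,F^j(G+cI)^{-1}=\frac{\eta\sigma^2}{2cm}\,\psi'(G)(I-P).$$

Also, $\nabla\Psi_c=2\,\mathbb E[\nabla^2g\,\psi'(G)\nabla g]$. Therefore

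$$\eta\,\Gamma(\mathbb E\tilde\zeta\tilde\zeta^\top)=\frac{\eta^2\sigma^2}{4cm}P\nabla\Psi_c(\pi_k).$$

**Conclusion.** Stop the process at its first exit from the neighborhood or just after its first bad batch. By (9), the remainders over $Tm$ steps sum to $O(\|z_0\|^3+m\rho^3)$. The stopped martingale $\sum\chi_k$ has second moment $O(1/m+\rho^2)$, so Doob's inequality makes it uniformly negligible. The quantities $z_k$ and $\tilde\pi_k-\pi_k$ are also uniformly negligible.

Thus $\pi_k$ follows the Euler scheme for (3), with step $1/m$ and a cumulative error that tends to zero in probability. Gronwall's inequality gives the conclusion up to the stopping time. It also shows that an exit has vanishing probability. ∎

### Proof of Theorem 2

**Notation.** Define

$$\mathcal AZ=n^{-1/2}(\langle X_i,Z\rangle)_{i\le n},\qquad \mathcal T_WZ=\tfrac12(WZ+ZW),\qquad K(W)=\mathcal A\mathcal T_W\mathcal A^* .$$

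The matrices $K(W)$ and $G(U)$ have the same nonzero eigenvalues. Hence $\Psi_c=\operatorname{tr}\psi(K(W))$ is a concave function of $W\succeq0$. Write $\Omega(W)\in\mathbb V$ for its gradient, and put $\Delta=W-W^*$. Let $d_0=1$ in the sparse model and $d_0=d$ in the matrix model. In the sparse model, all eigenvectors and projectors below are coordinate ones.

Let $Q_c$ project onto the eigenvectors of $W^*$ with eigenvalue at most $c$, including its kernel. The quantity we control is

$$M=M_c(W)=c^{-1}\operatorname{tr}(Q_cW).$$

Summing over dyadic intervals, the eigenvalues $w_j^*$ of $W^*$ satisfy

$$\sum_{w_j^*\le c}w_j^*/c\le2s,\qquad \sum_{w_j^*>c}c/w_j^*\le2s. \tag{10}$$

**The design.** For a projector $E\in\mathbb V$, put $\mathbb V_E=\{Z\in\mathbb V:(I-E)Z(I-E)=0\}$. Let $E^*$ project onto the range of $W^*$, so that $\dim\mathbb V_{E^*}=q$. We require

$$\alpha\|Z\|\le\|\mathcal AZ\|\le\alpha^{-1}\|Z\|\quad\text{for }Z\in\mathbb V_E,\ E\succeq E^*,\ \operatorname{rank}E\le r+2N. \tag{11}$$

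Set $\alpha=\delta/16$, take $b=b(\alpha)$ from Lemma 1, and put $B=3/b^2$ and $N=\lceil3B^3s/b\rceil$. For $C_\delta$ large enough, Lemma 3 gives (11) with the stated probability. In the matrix model we may assume $N\le d/4$. Otherwise (4), with $C_\delta$ large, forces $n\ge d^2$, and almost surely no invertible interpolant exists.

The map $(X_1,\dots,X_n,U)\mapsto\mathcal A\Delta$ is a submersion wherever $\Delta\ne0$. By parametric transversality, almost surely every interpolant with $W\ne W^*$ has a Jacobian of rank $n$. These interpolants form an analytic manifold $\mathcal M$ satisfying Assumption 1.

Fix a stage and use the time $\tau=\eta^2\sigma^2t/(4c)$. The flow (3) becomes

$$U'=-\tfrac12\Lambda U,\qquad \Lambda=\Omega(W)-\mathcal A^*\nu, \tag{12}$$

where $\nu$ minimizes $\|\Lambda U\|$ and is continuous on $\mathcal M$. Along any trajectory this is a linear equation for $U$, so $U$ remains invertible. Since $\mathcal A\Delta=0$, we have $\langle\Lambda,\Delta\rangle=\langle\Omega,\Delta\rangle$.

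Suppose the stage starts with $M\le2B^2s$. We show that $M\le B^2s$ at all sufficiently late times.

**Step 1: the trajectory is trapped.** Suppose $M\le M'$ at some time, where $s\le M'\le2B^2s$. The potential $\Psi_c$ does not increase. So at later times, as long as $M+2s\le bN$, Lemma 1 gives

$$bM-s/b\le(M'+s)/b,\qquad\text{and hence}\qquad M\le BM'.$$

Since $BM'+2s<bN$, continuity shows that $M\le BM'$ for the rest of the stage. In particular, Lemma 1 applies throughout, and $U$ stays bounded.

**Step 2: the flow exists for all time.** It remains to exclude reaching $W^*$ in finite time. Constants $C'$ in this step may depend on the instance and on $c$.

Let $Q=I-E^*$ and $\beta=\|QU\|$, which is initially positive. Since $\mathcal A$ is injective on $\mathbb V_{E^*}$,

$$\|\Delta\|\le C'\|Q\Delta Q\|\le C'\beta^2 .$$

Injectivity also provides $\nu^*$ with $\Lambda^*:=\Omega(W^*)-\mathcal A^*\nu^*\in\mathbb V_{E^*}^\perp$, so that $\Lambda^*=\Lambda^*Q$. By the minimality of $\nu$,

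$$\|\Lambda U\|\le\|(\Omega(W)-\Omega(W^*))U\|+\|\Lambda^*QU\|\le C'\beta .$$

Thus $\beta'\ge-C'\beta$, and $\beta$ cannot vanish in finite time.

**Step 3: the trajectory reaches $M\le Bs$.** Suppose instead that $M>Bs$ at all times. Since $M_c(W^*)\le2s$, the trajectory lies in a compact subset of $\mathcal M$. A relatively compact gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). At the limit we have $\Lambda_\infty W_\infty=0$, and Lemma 1 gives

$$\langle\Lambda_\infty,W^*\rangle=-\langle\Omega(W_\infty),\Delta_\infty\rangle<0 .$$

So $\Lambda_\infty$ has a negative eigenvalue. Choose $\gamma>0$ such that $Y=-\Lambda_\infty-\gamma I$ is invertible and has a positive eigenvalue. For any solution of $u'=-\frac12\Lambda u$ and all large $\tau$,

$$(u^\top Yu)'=\|Yu\|^2+\gamma\,u^\top Yu+o(1)\|u\|^2\ge\gamma\,u^\top Yu .$$

Fix such a time $\tau_*$. Because $U(\tau_*)$ is invertible, some solution $u(\tau)=U(\tau)u_0$ has $u^\top Yu>0$ at $\tau_*$. This solution is unbounded, contradicting Step 1.

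Hence $M\le Bs$ at some time. By Step 1, $M\le B^2s$ from then on.

**Step 4: induction over stages.** Initially $M_{c_0}\le1$, and always $M_{c/2}\le2M_c$. So if the stages are long enough, each starts with $M\le2B^2s$ and ends with $M\le B^2s$. At the end of stage $I$, Lemma 1 gives

$$\|\Delta\|\le c_I\sqrt{(B^2+2)s}.$$

Applying Theorem 1 to each of the finitely many stages transfers this bound to Algorithm 1, with a larger constant.

**Step 5: equal stage lengths.** In the sparse model, (12) reads $w_j'=-\Lambda_{jj}w_j$. Therefore

$$\frac{d}{d\tau}\mathrm{KL}(w^*,w)=-\langle\Omega,\Delta\rangle .$$

By Lemma 1, this derivative is at most $s/b$ throughout, and at most $-2s/b$ while $M>Bs$. With the stated $T$, stage $i$ lasts $\tau_i=2^i\tau_0$, where $\tau_0\ge\mathrm{KL}(w^*,w_0)$. If $i$ were the first stage with $M>Bs$ throughout, the divergence at its end would be at most

$$\tau_0+\frac sb(\tau_i-\tau_0)-\frac{2s}{b}\tau_i<0 .$$

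This is impossible, so every stage is long enough. ∎

### Proof of Theorem 3

Let $a_1,\dots,a_d\sim N(0,I_n/n)$ be the columns of $\mathcal A$, and put $\rho=\frac14\sqrt{(\log d)/n}$. With probability tending to one, every $\|a_j\|^2$ lies in $[\frac12,2]$, and the columns in $S$ form a matrix of operator norm at most $3$.

We also use a standard fact about Gaussian polytopes (cf. Gluskin, 1989): the convex hull of $\{a_l:l\notin S\}$ contains the ball of radius $\rho$. Indeed, for a fixed unit vector $\nu$ and large $d$,

$$\Pr\Big(\max_{l\notin S}\langle a_l,\nu\rangle<2\rho\Big)\le(1-d^{-1/4})^{d/2}\le e^{-n^{3/2}/2}.$$

A $(\rho/2)$-net of the sphere has size $e^{O(n\log n)}$. A union bound and $\|a_l\|\le\sqrt2$ show that the maximum is at least $\rho$ for every unit $\nu$, which proves the fact.

Suppose the detected set $J$ has $|J|\ge3600\,n/\log d$. Its average column $\bar a$ then satisfies $\|\bar a\|\le3/\sqrt{|J|}\le\rho/5$. So for each $t\in\{1,5\}$ there is a probability vector $p^{(t)}$ on $S^c$ with $t\bar a=\sum_lp^{(t)}_la_l$. Put

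$$h^{(t)}=p^{(t)}/t-\mathbf 1_J/|J| .$$

For small $\epsilon>0$, the vector $\hat w+\epsilon h^{(t)}$ is a nonnegative interpolant.

The sharpness equals $\sum_j\|a_j\|^2w_j$. Its derivative along $h^{(5)}$ is at most $\frac25-\frac12<0$. The $\ell_1$ norm also strictly decreases along $h^{(5)}$. This rules out the first case.

The vector $\hat w+\epsilon h^{(1)}$ is an average of vectors $\hat w+\epsilon(e_l-e_j)$ with $j\in J$ and $l\notin S$. Since $\hat w_j>\hat w_l$, for small $\epsilon$ each of these lies on the segment between $\hat w$ and a permutation of $\hat w$. A permutation-invariant convex function is therefore no larger at $\hat w+\epsilon h^{(1)}$ than at $\hat w$. This contradicts uniqueness in the second case. ∎

### Proof of Theorem 4

A network is *irreducible* if every unit has $a_j\ne0$ and $u_j\ne0$, and the pairs $(u_j,b_j)$ are distinct up to sign. Fukumizu (1996) shows that the partial derivatives of an irreducible network with respect to its parameters are linearly independent functions of $x$.

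Put $h=\lfloor(n-2)/(2d+3)\rfloor$. If $h\le0$, the claimed bound is at most one, and the feature $\partial g/\partial a_0=1$ proves it. Otherwise, apply Lemma 4 to two analytic families:

1. Linear combinations of the partial derivatives of a network with $h$ units. This family has $h(d+1)+h(d+2)+1<n$ parameters, counting inner weights and coefficients.
2. Differences $g-f^*$, where $g$ has at most $h$ units. This family has $h(d+2)+1<n$ parameters.

Neither family depends on the width of the trained network.

Take an interpolant with $g\ne f^*$, and merge or delete units until it is irreducible. By the conclusion for the second family, at least $h$ units remain. The partial derivatives of the reduced network lie in the span of those of the original one. By Fukumizu's theorem and the conclusion for the first family, the derivatives belonging to $a_0$ and to $h$ remaining units are independent on the sample. Hence

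$$\operatorname{rank}G\ge h(d+2)+1\ge n/2-d-1 .$$

For the second claim, let $\psi_\infty=-\frac2\eta\log(1-\eta/2)$. Zero units contribute nothing to the Jacobian, so $\Psi_c(\theta^*)\le q\psi_\infty$. Suppose $\theta_c\to\theta$ along a sequence $c\to0$, with $g(\cdot,\theta)\ne f^*$. Then $\theta$ interpolates, so $\operatorname{rank}G(\theta)\ge q+1$. Continuity of eigenvalues gives $\liminf\Psi_c(\theta_c)\ge(q+1)\psi_\infty$, a contradiction. Every limit point therefore represents $f^*$, and boundedness gives the claim. ∎

### Lemmas

In Lemmas 1 and 2, $C$ and the constants implicit in $\asymp$ depend only on $\alpha$. Both lemmas assume (11), and also $N\le d/4$ in the matrix model.

**Lemma 1 (The Potential Controls the Error).** There is $b=b(\alpha)\in(0,1)$ such that every interpolant $W\succeq0$ with $M+2s\le bN$ satisfies $\|\Delta\|^2\le c^2(M+2s)$ and

$$bM-\frac sb\;\le\;\frac{\langle\Omega(W),\Delta\rangle}{d_0}\;\le\;\frac{\Psi_c(W)-\Psi_c(W^*)}{d_0}\;\le\;\frac{M+s}{b}.$$

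*Proof.* Rescale $W$ and $W^*$ so that $c=1$. Write $Q=Q_1$ and $L=M+2s$. By (10), $Q\Delta Q$ has nuclear norm at most $L$.

Following Candès et al. (2006), order the eigenvalues of $Q\Delta Q$ by decreasing magnitude and split it into blocks $\Delta_0,\Delta_1,\dots$ of $N$ eigenvalues each. Then $\sum_{i\ge1}\|\Delta_i\|\le L/\sqrt N$. Condition (11) applies to each $\Delta_i$ and to $\Delta-\sum_{i\ge1}\Delta_i$. Since $\mathcal A\Delta=0$,

$$\|\Delta\|^2\le4\alpha^{-4}L^2/N\le4\alpha^{-4}bL. \tag{13}$$

For small $b$ this proves the first claim. It also shows that Lemma 2 applies to $W$, as it trivially does to $W^*$.

Concavity gives

$$\langle\Omega(W),\Delta\rangle\le\Psi_1(W)-\Psi_1(W^*)\le\langle\Omega(W^*),\Delta\rangle,$$

so it remains to bound the two outer terms.

*Lower bound.* Put $\phi(W)=\|W^{1/2}(I+W)^{-1}\|^2$. By (10), $\phi(W^*)\le4s$. Consider the identities

$$W^{1/2}Q=W^{1/2}(I+W)^{-1}(I+W^*+\Delta)Q,$$

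$$(I+W)^{-1}W^{*1/2}=\big(I-(I+W)^{-1}\Delta\big)(I+W^*)^{-1}W^{*1/2}.$$

Take Frobenius norms, using $\sqrt\lambda/(1+\lambda)\le\frac12$ and $\|(I+W^*)Q\|_{\rm op}\le2$. This gives

$$M\le8\phi(W)+\|\Delta\|^2,\qquad \operatorname{tr}W^*(I+W)^{-2}\le8s+\|\Delta\|^2 .$$

By Lemma 2,

$$\frac{\langle\Omega(W),\Delta\rangle}{d_0}\ge\frac{\phi(W)}C-C\operatorname{tr}W^*(I+W)^{-2}\ge\frac M{8C}-C'(s+\|\Delta\|^2),$$

where $C'$ also depends only on $\alpha$.

*Upper bound.* Put $Y=(I-Q)(I+W^*)^{-2}$, so that $(I+W^*)^{-2}\preceq Q+Y$. By (10), $\langle Y,W^*\rangle\le2s$ and $\|Y\|^2\le2s$. Hence $\langle Y,W\rangle\le3s+\|\Delta\|^2$. By Lemma 2,

$$\frac{\langle\Omega(W^*),\Delta\rangle}{d_0}\le\frac{\langle\Omega(W^*),W\rangle}{d_0}\le C(M+3s+\|\Delta\|^2).$$

Substituting (13) and taking $b$ small enough completes the proof. ∎

**Lemma 2 (Gradient of the Potential).** Let $c=1$. If $W\succeq0$ satisfies $\|\Delta\|^2\le N$ and $\operatorname{tr}(I-E^*)W\le N$, then

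$$C^{-1}d_0(I+W)^{-2}\preceq\Omega(W)\preceq Cd_0(I+W)^{-2}.$$

*Proof.* We use two elementary facts.

First, for a projector $E$, the operator $\mathcal T_E$ is positive semidefinite and bounded by the projector onto $\mathbb V_E$. So $\|K(E)\|_{\rm op}\le\alpha^{-2}$ if $E$ is as in (11) or has rank at most $N$. Splitting the ordered spectrum of any $Y\succeq0$ into blocks of size $N$ gives

$$\|K(Y)\|_{\rm op}\le\alpha^{-2}\big(\|Y\|_{\rm op}+\operatorname{tr}Y/N\big). \tag{14}$$

Second, if $S_1^{-1}$, $S_2^{-1}$ and $S_1-S_2$ have operator norm at most $C$, then

$$\|S_1^{-1}z\|\asymp\|S_2^{-1}z\|\quad\text{for all }z. \tag{15}$$

This follows from $S_1^{-1}=(I+S_1^{-1}(S_2-S_1))S_2^{-1}$ and the symmetric identity.

*Reduction to a subspace.* Fix a unit vector $v$ with $vv^\top\in\mathbb V$. Let $E$ project onto the span of $v$, the range of $W^*$, and the $N$ eigenvectors of $\Delta$ with largest absolute eigenvalues (all of them if $N\ge d$). Put $F=I-E$ and $W_E=EWE$. Then $WF=\Delta F$ has operator norm at most one, and

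$$W-W_E=FWF+(E\Delta F+F\Delta E),\qquad \|W-W_E\|_{\rm op}\le3 .$$

Both $FWF$ and $F\Delta^2F$ are positive semidefinite, with operator norm at most one and trace at most $N$. So (14) bounds their images under $K$. For a unit vector $\nu$ and $Z=\mathcal A^*\nu$,

$$|\nu^\top K(E\Delta F+F\Delta E)\nu|\le2\|EZ\|\,\|\Delta FZ\|\le2\|K(E)\|_{\rm op}^{1/2}\|K(F\Delta^2F)\|_{\rm op}^{1/2}.$$

Therefore $\|K(W)-K(W_E)\|_{\rm op}\le C$.

*Removing the design.* Let $\mathcal A_E$ be the restriction of $\mathcal A$ to $\mathbb V_E$. By (11), the spectrum of $\mathcal G=\mathcal A_E^*\mathcal A_E$ lies in $[\alpha^2,\alpha^{-2}]$. The operator $\mathcal T_{W_E}$ preserves $\mathbb V_E$ and vanishes on its orthogonal complement. Thus

$$(K(W_E)+I)^{-1}\mathcal A_E=\mathcal A_E\,\mathcal G^{-1}(\mathcal T_{W_E}+\mathcal G^{-1})^{-1}.$$

Repeated use of (15) now gives, for all $Z\in\mathbb V_E$,

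$$\|(K(W)+I)^{-1}\mathcal AZ\|\asymp\|(\mathcal T_{W_E}+I)^{-1}Z\|\asymp\|(\mathcal T_W+I)^{-1}Z\|. \tag{16}$$

*Evaluating the trace.* We have $v^\top\Omega v=\operatorname{tr}[\psi'(K(W))\,\mathcal A\mathcal T_{vv^\top}\mathcal A^*]$. The operator $\mathcal T_{vv^\top}$ is positive semidefinite with range in $\mathbb V_E$. In an eigenbasis of $W$, with eigenvalues $w_i$, (2) and (16) give

$$v^\top\Omega v\asymp\operatorname{tr}\big[\mathcal T_{vv^\top}(\mathcal T_W+I)^{-2}\big]=\sum\frac{(v_i^2+v_j^2)/2}{(1+(w_i+w_j)/2)^2}.$$

In the sparse model the sum runs over $i=j$, which proves the claim. In the matrix model it runs over $i\le j$. There $\operatorname{rank}E\le3d/4$, so at least $d/4$ eigenvalues of $W$ are at most $3$. The sum is therefore comparable to $d\sum_iv_i^2(1+w_i)^{-2}$. ∎

**Lemma 3 (Gaussian Designs).** There is an absolute constant $C$ such that, if $n\ge(1+\delta)q$ and $n\ge CN\ell/\delta^2$, then (11) holds with $\alpha=\delta/16$ and probability at least $1-2e^{-\delta^2n/512}$.

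*Proof.* For a set $\mathcal S$ of unit vectors in $\mathbb V$, let $\omega=\mathbb E\sup_{Z\in\mathcal S}\langle X,Z\rangle$. Gordon's inequalities (1988), with Gaussian concentration, state that with probability at least $1-2e^{-t^2/2}$,

$$\sqrt{n-1}-\omega-t\le\sqrt n\,\|\mathcal AZ\|\le\sqrt n+\omega+t\quad\text{for all }Z\in\mathcal S .$$

Each $Z$ in (11) is the orthogonal sum of an element of $\mathbb V_{E^*}$ and a matrix of rank at most $4N$. For the unit vectors of this form,

$$\omega\le\sqrt q+2\sqrt N\,\mathbb E\|X\|_{\rm op}\le\sqrt q+O(\sqrt{N\ell}).$$

Now use $\sqrt{q/n}\le1-\delta/4$ and take $t=\delta\sqrt n/16$. ∎

**Lemma 4 (Generic Samples; cf. Sontag, 2002).** Let $f(x,\omega)$ be real analytic on $\mathbb R^d\times\mathbb R^k$, with $k<n$. For almost every $(x_1,\dots,x_n)$, each function $f(\cdot,\omega)$ that vanishes at all the $x_i$ vanishes identically.

*Proof.* Suppose $f(\cdot,\omega)$ vanishes at $x_i$ but is not identically zero. By analyticity, some derivative $\partial_x^{\alpha_i}f$ vanishes at $(x_i,\omega)$ and has nonzero $x$-gradient there. These $n$ equations define a submanifold of codimension $n$ near $(x_1,\dots,x_n,\omega)$.

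There are countably many choices of multi-indices. So the exceptional samples lie in a countable union of projections of manifolds of dimension $nd+k-n<nd$. This union has measure zero. ∎
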